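# A SMOOTHED SPECTRAL BUNDLE METHOD AND THE ORACLE COMPLEXITY OF NONCONVEX EIGENVALUE OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider maximum eigenvalue functions $f=\lambda_1\circ F$, where $F'$ is locally Lipschitz and the initial level set of $f$ is compact. We equip the trust region spectral bundle method of Apkarian, Noll, and Prot with a new inner loop. Accumulation points of the iterates remain critical, and in addition an $\epsilon$-critical point is found with $\widetilde O(\epsilon^{-8/3})$ evaluations of $F$ and products with $F'(x)$ or its adjoint. This bound involves the matrix variance of $F'$ and otherwise depends on the dimensions only logarithmically. Earlier bounds of this kind, which involve an operator norm of $F'$ instead, have order $\epsilon^{-4}$ for bundle methods and $\epsilon^{-3}$ for smoothing. We also prove that in high dimension no deterministic method has an exponent below $8/3$, even for diagonal $F$. Only oracle calls are counted, and convex subproblems are assumed to be solved exactly.

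**Key words.** eigenvalue optimization, spectral bundle, proximity control, smoothing, oracle complexity, lower bounds

**AMS subject classifications.** 90C26, 90C22, 90C60, 49J52

## 1. Introduction

Bilinear matrix inequalities, frequency domain specifications in control, and finite minimax problems all lead to programs of the form

$$\min_{x\in\mathbb R^n} f(x)=\lambda_1(F(x)),\qquad F:\mathbb R^n\to\mathbb S^m. \tag{1}$$

For affine $F$ a standard large scale technique is the spectral bundle method of Helmberg and Rendl [7]. Apkarian, Noll, and Prot [1] carried it over to nonlinear $F$. Their main result [1, Thm. 6] says that if $F$ is of class $C^2$ and the initial level set is compact, then all accumulation points of the serious iterates are critical. It gives no estimate of the work needed.

Later research took two directions. The first is qualitative. Larger classes of functions are treated in [19], and convergence to a single point under error bounds or Kurdyka–Łojasiewicz conditions is studied by Noll [18], Atenas et al. [2], and Xu, Li, and Pong [24].

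The second direction concerns the cost of an $\epsilon$-critical point. For weakly convex functions, the bundle methods of Liang, Monteiro, and Zhang [12] and of Liao and Zheng [13] need $O(\epsilon^{-4})$ subgradients. Li and Pan [11] show that this is optimal when only $f$ and $\partial f$ are accessible. For composite functions, $O(\epsilon^{-2})$ evaluations of the full Jacobian suffice [4]. When the Jacobian is available only through products with vectors, Drusvyatskiy and Paquette [6] obtain $\widetilde O(\epsilon^{-3})$ by smoothing. To our knowledge this is the best published exponent for (1) in that setting. It is also the optimal deterministic exponent for general smooth nonconvex-concave minimax problems [21].

Here we work in the setting of [6]. One *oracle call* at $(x,d,G)\in\mathbb R^n\times\mathbb R^n\times\mathbb S^m$ returns

$$F(x),\qquad F'(x)d,\qquad F'(x)^\star G. \tag{2}$$

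Suppose that on the initial level set $M$ bounds the operator norm of $F'$, and $V^2$ bounds the matrix variance $\|\sum_i(\partial_iF)^2\|_{\rm op}$. Let $L$ be a Lipschitz constant of $F'$ and $\Delta$ the initial gap in function value.

We prove two results. Theorem 9 gives the conclusion of [1, Thm. 6] for a modified algorithm, under no additional hypothesis, together with a complexity bound. If the proximity parameter is initialized at $L$, and $\epsilon\le\min\{M,\sqrt{L\Delta}\}$, the number of oracle calls is

$$\widetilde O\left(\frac{L\Delta}{\epsilon^2}\,\min\left\{\frac M\epsilon,\Big(\frac V\epsilon\Big)^{2/3}\right\}\right). \tag{3}$$

Other initializations give the same order in $\epsilon$. The first term of the minimum is the order obtained by smoothing, and the second is smaller once $\epsilon<M^3/V^2$. We have $V=M$ for a finite maximum of smooth functions, and $V\le\sqrt b\,M$ if $F$ consists of any number of diagonal blocks of size at most $b$.

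Theorem 12 shows that (3) is optimal up to logarithms among deterministic methods, in high dimension, when $L\Delta\le M^2$. The exponent $8/3$ is optimal without this last restriction. In the worst case, therefore, information recycled from earlier serious steps saves no more than a logarithmic factor.

The closest antecedent of our upper bound is the work of Karmarkar, O'Carroll, and Sidford [8]. They solve bilinear games between a Euclidean ball and a simplex with $\widetilde O(\epsilon^{-2/3})$ matrix-vector products, matching a lower bound of Kornowski and Shamir [9]. Such games correspond to linear diagonal $F$. We take from [8] the idea of using a Frobenius norm weighted by the dual variable as a budget, and of following the changing weights along dyadic scales.

Our inner loop is of a different type from theirs. It minimizes Nesterov's smoothing [17] of the local model over a growing subspace, as in the conjugate gradient type methods of [16, 15]. For quadratics with Hessian of bounded trace, a cube root law of the kind we prove is known; see [14]. The sources of the lower bound are given in section 9.

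The results concern oracle calls and not arithmetic. Our subproblems need full spectral decompositions and are more expensive than those of [1]. We prove no rate for the unmodified algorithm of [1], and we report no numerical tests.

Sections 2–5 prepare the algorithm, which is stated in section 6. The inner and outer loops are analyzed in sections 7 and 8. Section 9 contains the lower bound.

**Notation.** The space $\mathbb S^m$ of real symmetric matrices carries the scalar product $X\bullet Y=\mathrm{Tr}(XY)$. We write $\|\cdot\|$ for Euclidean and Frobenius norms and $\|\cdot\|_{\rm op}$ for the spectral norm. We put $\mathcal G=\{G\in\mathbb S^m:G\succeq0,\ \mathrm{Tr}\,G=1\}$ and $\ell=\max\{1,\log m\}$. The symbol $\widetilde O$ hides powers of $\ell$ and $\log(2M/\epsilon)$.

## 2. Matrix variance and approximate criticality

For a linear operator $J:\mathbb R^n\to\mathbb S^m$ and the canonical basis $e_1,\dots,e_n$, define

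$$M(J)=\max_{\|d\|\le1}\|Jd\|_{\rm op},\qquad V(J)=\Big\|\sum_{i=1}^n(Je_i)^2\Big\|_{\rm op}^{1/2}.$$

The quantity $V(J)^2$ is the variance statistic of matrix concentration theory [23]. Since $G\bullet Jd\le\|Jd\|_{\rm op}$ for $G\in\mathcal G$, we have $\|J^\star G\|\le M(J)$ on $\mathcal G$.

**LEMMA 1.** *Both $M(\cdot)$ and $V(\cdot)$ are norms, and $M(J)\le V(J)\le\sqrt{\operatorname{rank}J}\,M(J)$. If the matrices $Jd$ have a common block diagonal structure with blocks of size at most $b$, then $V(J)\le\sqrt b\,M(J)$. Every orthonormal family $(u_k)$ in $\mathbb R^n$ satisfies*

$$\sum_k(Ju_k)^2\preceq V(J)^2I. \tag{4}$$

*Proof.* For a unit vector $v\in\mathbb R^m$ let $T_v$ be the matrix of $d\mapsto(Jd)v$. Then

$$v^\top\sum_k(Ju_k)^2\,v=\sum_k\|T_vu_k\|^2\le\|T_v\|^2,$$

with equality for an orthonormal basis. Hence $V(J)=\max_v\|T_v\|$, and (4) holds. Also $M(J)=\max_v\|T_v\|_{\rm op}$. Both quantities are thus norms, and the first estimates follow from $\operatorname{rank}T_v\le\operatorname{rank}J$. In the block diagonal case $\max_v\|T_v\|$ is attained at a vector supported in one block, for which $\operatorname{rank}T_v\le b$. ∎

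By the chain rule [5], $\partial f(x)$ consists of the vectors $F'(x)^\star G$ with $G\in\mathcal G$ and $G\bullet F(x)=f(x)$. For $\tau>0$ we therefore measure criticality by

$$q_\tau(G;x)=f(x)-G\bullet F(x)+\frac1{2\tau}\|F'(x)^\star G\|^2,\qquad \sigma_\tau(x)=\Big(2\tau\min_{G\in\mathcal G}q_\tau(G;x)\Big)^{1/2}. \tag{5}$$

Here $f(x)-G\bullet F(x)\ge0$, and $\mathcal G$ is compact. For $F$ of class $C^1$, it follows that $\sigma_\tau(x)$ is continuous in $x$ and nondecreasing in $\tau$, and that it vanishes exactly when $0\in\partial f(x)$. We call $x$ *$\epsilon$-critical* at scale $\tau$ if $\sigma_\tau(x)\le\epsilon$.

Lipschitz constants of $F'$ always refer to the norm $M(\cdot)$. The following standard estimate relates (5) to the Moreau envelope criterion of [6, 11].

**LEMMA 2.** *Let $F'$ be $L$-Lipschitz on $\mathbb R^n$ and let $\sigma_L(x)\le\epsilon$. Then $f+L\|\cdot-x\|^2$ has a minimizer $y$, and*

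$$\|y-x\|\le2\epsilon/L,\qquad \operatorname{dist}(0,\partial f(y))\le4\epsilon.$$

*Proof.* Let $G$ attain the minimum in (5). Put $g=F'(x)^\star G$ and $a=f(x)-G\bullet F(x)$, so that $\|g\|^2+2La\le\epsilon^2$. For every $y$,

$$f(y)\ge G\bullet F(y)\ge f(x)-a-\|g\|\|y-x\|-\tfrac L2\|y-x\|^2.$$

Thus a minimizer $y$ exists. Comparing it with $x$ shows that $r=\|y-x\|$ satisfies $\frac L2r^2-\|g\|r-a\le0$. Therefore $Lr\le\|g\|+(\|g\|^2+2La)^{1/2}\le2\epsilon$. Finally, $2L(x-y)\in\partial f(y)$. ∎

## 3. The convex model

In sections 3–8 we assume the following.

**(H)** $F$ is differentiable, $F'$ is locally Lipschitz, and $\mathcal K=\{x:f(x)\le f(x^1)\}$ is compact.

The hypotheses of [1, Thm. 6] imply (H). Put

$$M=\max_{x\in\mathcal K}M(F'(x)),\qquad V=\max_{x\in\mathcal K}V(F'(x)),\qquad\Delta=f(x^1)-\min f. \tag{6}$$

The algorithm keeps its proximity parameter above a number $\tau^\flat>0$ chosen by the user. Let $L>0$ be a Lipschitz constant of $F'$ on the compact set $\{y:\operatorname{dist}(y,\mathcal K)\le2M/\tau^\flat\}$. The algorithm does not need to know $L$, $M$, $V$, or $\Delta$.

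As in [1], the convex model of $f$ at $x$ is

$$\phi(y;x)=\lambda_1\big(F(x)+F'(x)(y-x)\big).$$

Since $\lambda_1$ is 1-Lipschitz for the spectral norm, Taylor's formula gives

$$|f(y)-\phi(y;x)|\le\tfrac L2\|y-x\|^2\qquad\text{for }x\in\mathcal K,\ \|y-x\|\le2M/\tau^\flat. \tag{7}$$

## 4. The smoothed model

For $\mu>0$ let $\lambda^\mu(Z)=\mu\log\mathrm{Tr}\exp(Z/\mu)$. This function is smooth and convex on $\mathbb S^m$ [17], with gradient

$$G^\mu(Z)=\frac{\exp(Z/\mu)}{\mathrm{Tr}\exp(Z/\mu)}\in\mathcal G.$$

We need two classical entropy estimates, whose proofs we recall.

**LEMMA 3.** *Let $G=G^\mu(Z)$ and $H=G^\mu(Y)$. Then*

$$\lambda_1(Z)\le\lambda^\mu(Z)\le G\bullet Z+\mu\ell\le\lambda_1(Z)+\mu\ell, \tag{8}$$

$$\lambda^\mu(Y)-\lambda^\mu(Z)-G\bullet(Y-Z)\ge\mu\|G^{1/2}-H^{1/2}\|^2. \tag{9}$$

*Proof.* We have $\mu\log G=Z-\lambda^\mu(Z)I$, hence $\lambda^\mu(Z)=G\bullet Z-\mu\,G\bullet\log G$. The entropy $-G\bullet\log G$ is at most $\log m$. This gives the middle inequality in (8), and the other two are immediate.

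The same identity shows that the left side of (9) equals $\mu\,G\bullet(\log G-\log H)$. Take spectral decompositions $G=\sum a_iv_iv_i^\top$ and $H=\sum b_jw_jw_j^\top$. The matrix $c_{ij}=(v_i^\top w_j)^2$ is doubly stochastic, so

$$G\bullet(\log G-\log H)=\sum_{i,j}c_{ij}\Big(a_i\log\frac{a_i}{b_j}-a_i+b_j\Big),$$

$$\|G^{1/2}-H^{1/2}\|^2=\sum_{i,j}c_{ij}\big(\sqrt{a_i}-\sqrt{b_j}\big)^2.$$

Now compare termwise, using $a\log(a/b)=-2a\log\sqrt{b/a}\ge2a-2\sqrt{ab}$. ∎

## 5. Proximity control on a subspace

Fix $x\in\mathcal K$ and $\tau,\mu>0$. Write $X=F(x)$ and $J=F'(x)$. Given a subspace $S_k\subset\mathbb R^n$, our tangent program is

$$\min_{d\in S_k}\ \Psi(d):=\lambda^\mu(X+Jd)+\tfrac\tau2\|d\|^2. \tag{10}$$

It requires no oracle call once $J$ is known on a basis of $S_k$. Let $d_k$ be its unique solution, and put

$$G_k=G^\mu(X+Jd_k),\qquad g_k=J^\star G_k,\qquad r_k=\nabla\Psi(d_k)=g_k+\tau d_k. \tag{11}$$

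We start with $S_0=\{0\}$. As long as $r_k\ne0$, we set

$$u_k=r_k/\|r_k\|,\qquad A_k=Ju_k,\qquad S_{k+1}=S_k+\mathbb Ru_k. \tag{12}$$

Thus $S_{k+1}$ is the span of the bundle $g_0,\dots,g_k$.

**LEMMA 4.** *The vectors $r_k$ are mutually orthogonal, and $g_k^\top d_k=-\tau\|d_k\|^2$. For $i\le k$,*

$$\Psi(d_i)-\Psi(d_k)\ge\mu\|G_i^{1/2}-G_k^{1/2}\|^2+\tfrac\tau2\|d_i-d_k\|^2. \tag{13}$$

*If $k\ge1$ and $r_k\neq0$, then*

$$\|r_k\|\le\|G_k^{1/2}-G_{k-1}^{1/2}\|\;\|A_k(G_k^{1/2}+G_{k-1}^{1/2})\|. \tag{14}$$

*Proof.* (i) Optimality in (10) means $r_k\perp S_k$. Since $S_k$ contains $d_k$ and $r_0,\dots,r_{k-1}$, the first two claims follow. Moreover $d_i-d_k\in S_k$, so

$$\Psi(d_i)-\Psi(d_k)=\Psi(d_i)-\Psi(d_k)-\nabla\Psi(d_k)^\top(d_i-d_k).$$

Applying (9) to the first term of $\Psi$ and expanding the second gives (13).

(ii) We have $G_k\bullet A_k=g_k^\top u_k=\|r_k\|$. On the other hand $G_{k-1}\bullet A_k=g_{k-1}^\top u_k=0$, because $g_{k-1}\in S_k$. Write $R=G_k^{1/2}$ and $R'=G_{k-1}^{1/2}$. Transposition gives $\mathrm{Tr}(RA_kR')=\mathrm{Tr}(R'A_kR)$, whence

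$$\|r_k\|=(G_k-G_{k-1})\bullet A_k=\mathrm{Tr}\big[(R-R')A_k(R+R')\big].$$

The Cauchy–Schwarz inequality gives (14). ∎

## 6. Aggregation and the algorithm

Program (10) supplies trial steps. Certificates of criticality come from the set $\mathcal G_k=\operatorname{conv}\{G_0,\dots,G_k\}$, through the aggregate

$$G_k^*\in\operatorname{argmin}\{q_\tau(G;x):G\in\mathcal G_k\}. \tag{15}$$

This is a convex quadratic program on a simplex, with data $G_i\bullet X$ and $g_i$. It is the dual of the tangent program of [1] for the set $\mathcal G_k$.

---

**Smoothed spectral bundle algorithm for (1).**

Parameters: $0<\gamma<\Gamma<1$, $\tau^\flat>0$, $\epsilon\ge0$.

0. **Initialize.** Put $x=x^1$ and $\tau=\tau^\flat$. Evaluate $F(x)$.
1. **Start sweep.** Put $G^*=ee^\top$, where $e$ is a unit eigenvector for $\lambda_1(F(x))$. Compute $F'(x)^\star G^*$.
2. **Start stage.** Put $\delta=q_\tau(G^*;x)$. If $2\tau\delta\le\epsilon^2$, stop and return $x$. Otherwise put $\mu=\delta/(8\ell)$, $S_0=\{0\}$, and $k=0$.
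3. **Tangent program.** Solve (10) for $d_k$ and put $y=x+d_k$.
4. **Agreement test.** If $f(x)-\phi(y;x)-\frac\tau2\|d_k\|^2\ge\delta/4$, go to step 7.
5. **Aggregation test.** Compute $G_k$, $g_k$, and $G_k^*$ from (11) and (15). If $q_\tau(G_k^*;x)\le\delta/2$, put $G^*=G_k^*$ and go to step 2.
6. **Null step.** Compute $A_k$ and $S_{k+1}$ from (12). Increase $k$ and go to step 3.
7. **Acceptance test.** Evaluate $F(y)$ and
$$\rho=\frac{f(x)-f(y)}{f(x)-\phi(y;x)}.$$
If $\rho<\gamma$, double $\tau$. If $\rho\ge\gamma$, replace $x$ by $y$ (serious step), and if moreover $\rho>\Gamma$, replace $\tau$ by $\max\{\tau/2,\tau^\flat\}$. Go to step 1.

---

The serious iterates are denoted by $x^1,x^2,\dots$. Since $f$ decreases at serious steps, they lie in $\mathcal K$. During a sweep $x$ and $\tau$ are fixed. During a stage $\delta$ and $\mu$ are fixed as well.

We call $\eta=\sqrt{2\tau\delta}$ the *level* of a stage. The first level of a sweep is $\|F'(x)^\star ee^\top\|\le M$, and each new stage divides the level by at least $\sqrt2$.

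## 7. Analysis of the inner loop

We bound the length of a stage by estimating the residuals $r_k$ from both sides. The first lemma shows that they stay large while the stage continues. It also shows that step 6 is well defined.

**LEMMA 5.** *Suppose that in some stage the tests in steps 4 and 5 both fail for $k=0,\dots,K$. Then $r_0,\dots,r_K$ are nonzero, and*

$$\Psi(d_0)-\Psi(d_K)\le\frac{3\delta}8,\qquad\sum_{k=0}^K\frac1{\|r_k\|^2}<\frac{64}{\tau\delta}=\frac{128}{\eta^2}. \tag{16}$$

*Proof.* (i) Failure of step 4 and (8) give $\Psi(d_k)>f(x)-\delta/4$. As $d_0=0$ and $\mu\ell=\delta/8$, we also have $\Psi(d_0)\le f(x)+\delta/8$. This proves the first estimate in (16), for every index $k\le K$. By (13), $\|d_k\|^2\le3\delta/(4\tau)$.

Using (8) and $g_k^\top d_k=-\tau\|d_k\|^2$, we further obtain

$$G_k\bullet X\ge\lambda^\mu(X+Jd_k)-\tfrac\delta8+\tau\|d_k\|^2\ge f(x)-\tfrac{3\delta}8+\tfrac\tau2\|d_k\|^2. \tag{17}$$

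(ii) Let $\bar G,\bar r,\bar d$ be convex combinations of the $G_k,r_k,d_k$, $k\le K$, with common weights. Then $J^\star\bar G=\bar r-\tau\bar d$. By (17) and convexity of $\|\cdot\|^2$,

$$q_\tau(\bar G;x)\le\frac{3\delta}8-\frac\tau2\|\bar d\|^2+\frac{\|\bar r-\tau\bar d\|^2}{2\tau}=\frac{3\delta}8+\frac{\|\bar r\|^2}{2\tau}-\bar r^\top\bar d.$$

If $\|\bar r\|^2\le\tau\delta/64$, the right side is at most $(\frac38+\frac1{128}+\frac{\sqrt3}{16})\delta<\delta/2$, so step 5 would succeed at index $K$. Hence $\|\bar r\|^2>\tau\delta/64$ for every choice of weights. In particular no $r_k$ vanishes.

For weights proportional to $\|r_k\|^{-2}$, orthogonality gives $\|\bar r\|^{-2}=\sum_k\|r_k\|^{-2}$. This proves the second estimate. ∎

The opposite estimate will come from (14). If $G_k$ did not depend on $k$, then (4) would give $\sum_k\|A_kG_k^{1/2}\|^2\le V^2$. The dyadic argument of the Rademacher–Menshov inequality shows that the motion of $G_k$ costs only logarithmic factors.

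**LEMMA 6.** *Let $A_1,\dots,A_K\in\mathbb S^m$ satisfy $\sum A_k^2\preceq V^2I$. Let $R_0,\dots,R_K\in\mathbb S^m$ satisfy $\|R_0\|=1$ and*

$$\|R_k-R_i\|^2\le s_k-s_i\quad(i\le k),\qquad\text{where }0=s_0\le\dots\le s_K\le s.$$

*Put $\nu=\lceil\log_2(K+1)\rceil$. Then for arbitrary indices $i_1,\dots,i_K\in\{0,\dots,K\}$,*

$$\Big(\sum_{k=1}^K\|A_kR_{i_k}\|^2\Big)^{1/2}\le V(1+\nu\sqrt s).$$

*Proof.* Every $Y\in\mathbb S^m$ satisfies $\sum_k\|A_kY\|^2=\mathrm{Tr}(Y\sum_kA_k^2\,Y)\le V^2\|Y\|^2$.

For $0\le i\le K$ put $[i]_a=2^a\lfloor i/2^a\rfloor$. Then $[i]_0=i$ and $[i]_\nu=0$, so

$$R_i=R_0+\sum_{a=0}^{\nu-1}\big(R_{[i]_a}-R_{[i]_{a+1}}\big).$$

The term with index $a$ is either zero or one of the matrices $Y_{a,c}=R_{(2c+1)2^a}-R_{2c\,2^a}$, where $c\ge0$ is an integer with $(2c+1)2^a\le K$. For fixed $a$ the corresponding index intervals are disjoint, so $\sum_c\|Y_{a,c}\|^2\le s$. Consequently

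$$\sum_k\big\|A_k\big(R_{[i_k]_a}-R_{[i_k]_{a+1}}\big)\big\|^2\le\sum_c\sum_k\|A_kY_{a,c}\|^2\le V^2s.$$

Also $\sum_k\|A_kR_0\|^2\le V^2$. Minkowski's inequality finishes the proof. ∎

For $0<\eta\le M$ define

$$Q(\eta)=\min\left\{\frac{M\sqrt\ell}\eta,\ \Big(\frac{V\ell\log(2M\ell/\eta)}\eta\Big)^{2/3}\right\}. \tag{18}$$

Since $V\ge M$, we have $Q(\eta)\ge(\log2)^{2/3}>3/4$.

**LEMMA 7.** *A stage of level $\eta$ is finite and uses at most $254\,Q(\eta)$ oracle calls.*

*Proof.* (i) Suppose both tests fail for $k=0,\dots,K$, with $K\ge1$. Put $R_k=G_k^{1/2}$ and $s_k=(\Psi(d_0)-\Psi(d_k))/\mu$. Then $\|R_k\|=1$. By (4), (13), and (16), Lemma 6 applies with $s=3\ell$. All sums below run over $k=1,\dots,K$. In particular we have

$$\sum\|R_k-R_{k-1}\|^2\le3\ell.$$

(ii) From (14) we get $\|r_k\|\le2M\|R_k-R_{k-1}\|$, so $\sum\|r_k\|^2\le12M^2\ell$. The Cauchy–Schwarz inequality and (16) give

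$$K^2\le\sum\|r_k\|^{-2}\sum\|r_k\|^2\le1536\,M^2\ell/\eta^2.$$

Thus $K\le40M\sqrt\ell/\eta$. It follows that $\nu\le\log_2(2K)\le10\log(2M\ell/\eta)$.

(iii) Now use (14), the Cauchy–Schwarz inequality, and Lemma 6 with $i_k=k$ and with $i_k=k-1$. This yields

$$\sum\|r_k\|\le\sqrt{3\ell}\cdot2V\big(1+\nu\sqrt{3\ell}\big)\le12V\ell\nu.$$

Apply Hölder's inequality to $K=\sum\|r_k\|^{-2/3}\|r_k\|^{2/3}$. With (16) we find

$$K^3\le\sum\|r_k\|^{-2}\Big(\sum\|r_k\|\Big)^2\le128\cdot144\,\frac{V^2\ell^2\nu^2}{\eta^2}.$$

Together with (ii), this shows $K\le125\,Q(\eta)$.

(iv) The stage therefore has at most $125\,Q(\eta)+1$ null steps. Each costs one product with $J^\star$ and one with $J$. The last pass costs at most one more product. The total is at most $250\,Q(\eta)+3\le254\,Q(\eta)$. ∎

## 8. Analysis of the outer loop

It remains to count stages and sweeps. Put

$$\bar\tau=\max\Big\{\tau^\flat,\frac{2L}{1-\gamma}\Big\}.$$

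**LEMMA 8.** *At all times $\tau^\flat\le\tau\le\bar\tau$. A serious step $x\to y$ produced by a stage of level $\eta$ satisfies*

$$\sigma_{\tau^\flat}(x)^2\le\eta^2\le\frac{8\bar\tau}\gamma\big(f(x)-f(y)\big). \tag{19}$$

*Proof.* If $y=x+d$ reaches step 7, then

$$\tfrac\delta4+\tfrac\tau2\|d\|^2\le f(x)-\phi(y;x)\le M\|d\|.$$

Hence $\|d\|\le2M/\tau^\flat$, and (7) gives $\rho\ge1-L/\tau$. So $\tau$ is doubled only when $\tau<L/(1-\gamma)$, which proves $\tau\le\bar\tau$.

At a serious step $f(x)-f(y)\ge\gamma\delta/4=\gamma\eta^2/(8\tau)$. Finally, $\sigma_{\tau^\flat}(x)^2\le\sigma_\tau(x)^2\le2\tau q_\tau(G^*;x)=\eta^2$. ∎

**THEOREM 9.** *Let $f=\lambda_1\circ F$ and $x^1$ satisfy* (H).

(a) *Let $\epsilon=0$. If the algorithm makes finitely many serious steps, its last serious iterate is critical. Otherwise*

$$\sum_{j=1}^\infty\sigma_{\tau^\flat}(x^j)^2\le\frac{8\bar\tau\Delta}\gamma,$$

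*and every accumulation point of $(x^j)$ is critical.*

(b) *Let $0<\epsilon\le M$. The algorithm stops at a point with $\sigma_{\tau^\flat}(x)\le\epsilon$ after at most $8\bar\tau\Delta/(\gamma\epsilon^2)$ serious steps. The total number of oracle calls, null steps included, is at most*

$$C\Big(1+\frac{\bar\tau\Delta}{\gamma\epsilon^2}+\log\frac{\bar\tau}{\tau^\flat}\Big)\min\left\{\frac{M\sqrt\ell}\epsilon,\ \Big(\frac{V\ell\log(2M\ell/\epsilon)}\epsilon\Big)^{2/3}\right\}, \tag{20}$$

*where $C$ is a universal constant.*

*Proof.* (i) Let $\epsilon=0$ and suppose there is a last serious iterate $x$. If the algorithm stops, then $\sigma_\tau(x)=0$.

If it does not stop, Lemma 8 allows only finitely many doublings at $x$, so some sweep is infinite. By Lemma 7 this sweep has infinitely many stages. Their levels tend to zero and bound $\sigma_\tau(x)$ from above. So $x$ is critical in this case too.

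If there are infinitely many serious steps, summing (19) gives the stated estimate. Then $\sigma_{\tau^\flat}(x^j)\to0$, and by continuity $\sigma_{\tau^\flat}$ vanishes at every accumulation point.

(ii) Let $\epsilon>0$. Each stage that reaches step 3 has its level in $(\epsilon,M]$. On this interval $Q(\eta)\le(\epsilon/\eta)^{2/3}Q(\epsilon)$. Consecutive levels in a sweep differ by a factor of at least $\sqrt2$. By Lemma 7 each sweep is finite, and its stages together cost at most

$$254\,Q(\epsilon)\sum_{i\ge0}2^{-i/3}\le1270\,Q(\epsilon)$$

calls. Steps 1 and 7 add two calls per sweep.

(iii) By (19), the number $N_s$ of serious steps is at most $8\bar\tau\Delta/(\gamma\epsilon^2)$. Each of them divides $\tau$ by at most 2. Since $\tau\le\bar\tau$, the number of doublings is at most $N_s+\log_2(\bar\tau/\tau^\flat)$.

A sweep ends with a serious step, a doubling, or termination. Hence the algorithm stops after at most $2N_s+\log_2(\bar\tau/\tau^\flat)+1$ sweeps, and (20) follows. At termination $\sigma_{\tau^\flat}(x)^2\le2\tau\delta\le\epsilon^2$. ∎

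**COROLLARY 10.** *Assume* (H), *let $F'$ be $L$-Lipschitz on $\mathbb R^n$, and let $0<\epsilon\le\min\{M,\sqrt{L\Delta}\}$. With $\tau^\flat=L$ and $\gamma=\frac12$, the algorithm finds a point with $\sigma_L(x)\le\epsilon$ in $O(L\Delta\epsilon^{-2}Q(\epsilon))$ oracle calls. If $F$ is block diagonal with blocks of size at most $b$, this number is*

$$O\left(\frac{b^{1/3}M^{2/3}L\Delta}{\epsilon^{8/3}}\Big(\ell\log\frac{2M\ell}\epsilon\Big)^{2/3}\right).$$

*Proof.* Here $\bar\tau=4L$. Apply Theorem 9 and Lemma 1. ∎

*Remark.* The block diagonal case includes the functions $f_\Omega$ which approximate the squared $H_\infty$-norm on a finite set $\Omega$ of frequencies [1, sect. 9]. For given $L$, $M$, and $\Delta$, the number of oracle calls depends on $|\Omega|$ only through $\log|\Omega|$.

*Remark.* The bound (20) is meant for large $n$. For small $n$ one may form $F'(x)$ with $n$ calls and obtain $O(n\epsilon^{-2})$ calls in all. Our algorithm also attains this up to a factor $\log(2M/\epsilon)$, because orthogonality of the $r_k$ limits each stage to $n$ null steps.

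## 9. A lower bound

The estimate (20) multiplies the number of serious steps by the cost of one inner loop. We now show that this product cannot be avoided.

We use the gated chains of Carmon et al. [3] and a resisting oracle [16] acting on both sides of a linear operator, as in [20, 9]. The device of slowing a nonconvex chain by inserting convex chains appears in [22, 10, 11, 21].

The difficulty particular to (1) is that the convex chains sit in different diagonal blocks, and these share a multiplier of trace one. A multiplier spread over many blocks could create unwanted critical points. The construction forces at least half of its mass onto the first unfinished block.

### 9.1. The test function

Fix integers $T,\kappa\ge1$ and put $D=T(\kappa+3)$. Write the coordinates of $\xi\in\mathbb R^D$, in their order, as

$$\xi=(z_1,p_1,\dots,z_T,p_T),\qquad z_t=(z_{t,0},\dots,z_{t,\kappa+1})\in\mathbb R^{\kappa+2},\quad p_t\in\mathbb R.$$

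For $z\in\mathbb R^{\kappa+2}$ let $\tilde z$ be $z$ with its first and last entries divided by $\sqrt\kappa$. Define $(Bz)_i=\tilde z_{i-1}-\tilde z_i$ for $i=1,\dots,\kappa+1$. Then $\|B\|_{\rm op}\le2$. The vector $v=(1,\kappa^{-1/2},\dots,\kappa^{-1/2},1)$ satisfies $Bv=0$ and $\|v\|=\sqrt3$.

Telescoping gives $|\sqrt\kappa\,\tilde z_i-z_{\kappa+1}|\le\sqrt{\kappa(\kappa+1)}\,\|Bz\|$ for all $i$. Therefore

$$|z_0-z_{\kappa+1}|\le2\kappa\|Bz\|,\qquad|v^\top z-3z_{\kappa+1}|\le4\kappa\|Bz\|. \tag{21}$$

We use three fixed $C^\infty$ functions $\alpha,\beta,\theta:\mathbb R\to[0,\infty)$. Each is nondecreasing and has a compactly supported derivative. Choose $\alpha=0$ on $(-\infty,1]$, $\alpha=1$ on $[2,\infty)$, and $\beta'\ge20$ on $[-3,3]$. With the convention $\alpha(p_0)=1$, put

$$\omega_t(\xi)=-\alpha(p_{t-1})\beta(z_{t,0})-\alpha(z_{t,\kappa+1})\beta(p_t).$$

This function is nonincreasing in each variable. There is a universal constant $c_1\ge1$ with $-c_1\le\omega_t\le0$ and $\|\nabla_{z_t}\omega_t\|\le c_1$.

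Put $c_2=4c_1^2$ and $N=8c_1^2\kappa$. Choose $\theta=0$ on $(-\infty,\frac12]$ and $\theta'\ge3+c_2\max\alpha'$ on $[1,2]$. Define

$$a_t(\xi)=-c_2\Big(\alpha(p_t)+\sum_{r=1}^{t-1}\big(1-\alpha(p_r)\big)\Big),\qquad\chi_t(\xi)=a_t(\xi)+\omega_t(\xi)-\sum_{r=1}^T\theta(p_r).$$

Let $U\in\mathbb R^{n\times D}$ have orthonormal columns. Let $h_1,\dots,h_T$ be norms on $\mathbb R^{\kappa+1}$ with $h_t\ge\|\cdot\|$. The test function is

$$f(x)=\tfrac12\|x\|^2+\max_{1\le t\le T}\big\{\chi_t(\xi)+Nh_t(Bz_t)\big\},\qquad\xi=U^\top x. \tag{22}$$

**LEMMA 11.** *If $f$ is given by* (22) *and $\operatorname{dist}(0,\partial f(x))\le\frac12$, then $p_t>2$ for all $t=1,\dots,T$.*

*Proof.* (i) Let $g\in\partial f(x)$ with $\|g\|\le\frac12$. By the maximum rule [5], there are subgradients $\zeta_t\in\partial h_t(Bz_t)$ and convex weights $\pi_t$, supported on the active indices in (22), such that the $z_t$- and $p_r$-components of $U^\top g$ are

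$$\varrho_t=z_t+\pi_t\big(\nabla_{z_t}\omega_t+NB^\top\zeta_t\big), \tag{23}$$

$$\varsigma_r=p_r-\theta'(p_r)+\sum_t\pi_t\,\partial_{p_r}(a_t+\omega_t). \tag{24}$$

They satisfy $\sum_t\|\varrho_t\|^2+\sum_r\varsigma_r^2\le\frac14$.

If $p_r\in[1,2]$, then $\varsigma_r\le2-\theta'(p_r)+c_2\max\alpha'\le-1$, which is impossible. So each $p_r$ is either less than 1 or greater than 2.

Suppose the lemma fails, and let $s$ be the first index with $p_s<1$. Then $\alpha(p_{s-1})=1$, $a_s=0$, and $a_t\le-c_2$ for all $t\ne s$.

(ii) We show that $\pi_s\ge\frac12$. Multiply (23) by $z_t$ and use $\zeta_t^\top Bz_t=h_t(Bz_t)$. This gives

$$\pi_tNh_t(Bz_t)\le(\|\varrho_t\|+\pi_tc_1)\|z_t\|-\|z_t\|^2\le\tfrac12\big(\|\varrho_t\|^2+\pi_t^2c_1^2\big).$$

Summing over $t$, we obtain

$$\sum_t\pi_tNh_t(Bz_t)\le c_1^2. \tag{25}$$

Since the weights are carried by active indices,

$$-c_1\le a_s+\omega_s+Nh_s(Bz_s)\le\sum_t\pi_t\big(a_t+\omega_t+Nh_t(Bz_t)\big)\le-c_2(1-\pi_s)+c_1^2.$$

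Hence $1-\pi_s\le2c_1^2/c_2=\frac12$. Now (25) gives $\|Bz_s\|\le2c_1^2/N=1/(4\kappa)$, and (21) becomes

$$|z_{s,0}-z_{s,\kappa+1}|\le\tfrac12,\qquad|v^\top z_s-3z_{s,\kappa+1}|\le1. \tag{26}$$

(iii) Multiply (23) for $t=s$ by $v$. We have $Bv=0$, $|v^\top\varrho_s|\le1$, and $v^\top\nabla_{z_s}\omega_s\le-\beta'(z_{s,0})$. Thus $v^\top z_s\ge\frac12\beta'(z_{s,0})-1$, and by (26)

$$3z_{s,\kappa+1}\ge\tfrac12\beta'(z_{s,0})-2.$$

In particular $z_{s,\kappa+1}\ge-\frac23$. If $z_{s,\kappa+1}\le2$, then $|z_{s,0}|\le3$ by (26), and the last estimate gives $3z_{s,\kappa+1}\ge8$, a contradiction. So $\alpha(z_{s,\kappa+1})=1$.

Since $\alpha'(p_s)=0$, formula (24) now yields $\varsigma_s\le p_s-\frac12\beta'(p_s)$. For $p_s<1$ this is at most $-3$, which contradicts $|\varsigma_s|\le\frac12$. ∎

### 9.2. Matrix representations

We write (22) as $\lambda_1\circ F$, where $F(x)$ has the $T$ diagonal blocks

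$$\psi_t(x)I+N\sum_{i=1}^{\kappa+1}(Bz_t)_i\,E(w_{t,i}),\qquad\psi_t(x)=\tfrac12\|x\|^2+\chi_t(U^\top x). \tag{27}$$

For each $t$ the vectors $w_{t,1},\dots,w_{t,\kappa+1}\in\mathbb R^{4D}$ are mutually orthogonal. We use one of two realizations.

(A) The $w_{t,i}$ are unit vectors, and $E(w)=\begin{bmatrix}0&w^\top\\w&0\end{bmatrix}$. Then $h_t=\|\cdot\|$.

(B) The $w_{t,i}$ lie in $[-1,1]^{4D}$ and satisfy $\|w_{t,i}\|^2\ge2D$, and $E(w)=\sqrt2\operatorname{diag}(w,-w)$. Then $F$ is diagonal, and

$$h_t(\zeta)=\sqrt2\,\Big\|\sum_i\zeta_iw_{t,i}\Big\|_\infty\ge\frac1{\sqrt{2D}}\Big\|\sum_i\zeta_iw_{t,i}\Big\|\ge\|\zeta\|.$$

In both cases $m\le8TD$. Every subspace of $\mathbb R^{4D}$ of codimension at most $2D$ contains a vector with the required normalization. For (B), take an extreme point of its intersection with the cube: at least $2D$ of its entries equal $\pm1$.

Let $x^1=0$. We claim that (H) holds, and that for a universal constant $c_3\ge1$ the derivative $F'$ is $c_3$-Lipschitz on $\mathbb R^n$ and the constants (6) satisfy

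$$\Delta\le c_3T,\qquad M\le V\le c_3(\sqrt T+\kappa^{3/2}),\qquad\text{and in case (A)}\quad M\le c_3(\sqrt T+\kappa). \tag{28}$$

Indeed, $\chi_t$ is a separable function of $p_1,\dots,p_T$ plus the function $\omega_t$ of at most four variables. Hence $\|\nabla^2\psi_t\|_{\rm op}=O(1)$ and $\|\nabla\chi_t\|=O(\sqrt T)$. The second term of (27) is linear in $x$, so the Lipschitz bound follows.

Next, $f(0)\le0$ and $f(x)\ge\psi_1(x)\ge\frac12\|x\|^2-O(T)$. Thus $\Delta=O(T)$, and on $\mathcal K$ both $\|x\|$ and $\|\nabla\psi_t(x)\|$ are $O(\sqrt T)$.

Finally, the norms $M(\cdot)$ and $V(\cdot)$ of a block diagonal operator are the maxima of those of its blocks. The first term of (27) contributes $\|\nabla\psi_t(x)\|$ to either norm. In case (A) the linear term has $M$-norm at most $2N$ and rank at most $\kappa+1$. In case (B) it is diagonal, with $M$-norm at most $2N\sqrt{2(\kappa+1)}$. Lemma 1 now gives (28).

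### 9.3. The resisting oracle

A deterministic method chooses each query (2), and finally its output, as a function of the previous answers. It may know $n$, $m$, $\epsilon$, and bounds for all the constants, and its computations are unrestricted.

**THEOREM 12.** *There is a universal constant $c>0$ with the following property. Let $L,\Delta>0$, $V\ge M>0$, and $0<\epsilon\le c\min\{M,\sqrt{L\Delta}\}$. There are dimensions $n\le(M/\epsilon)^3$ and $m\le(M/\epsilon)^5$ such that every deterministic method making at most*

$$c\,\frac{\min\{L\Delta,M^2\}}{\epsilon^2}\,\min\left\{\frac M\epsilon,\Big(\frac V\epsilon\Big)^{2/3}\right\} \tag{29}$$

*oracle calls fails on some $C^\infty$ operator $F:\mathbb R^n\to\mathbb S^m$, in the following sense.*

(a) *$F'$ is $L$-Lipschitz on $\mathbb R^n$, hypothesis* (H) *holds with $x^1=0$, and the constants* (6) *are at most $M$, $V$, $\Delta$.*

(b) *Every $y$ within distance $2\epsilon/L$ of the output $x$ has $\operatorname{dist}(0,\partial f(y))>4\epsilon$. In particular $\sigma_L(x)>\epsilon$.*

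*If $V=M$, then $F$ can be taken diagonal. The result remains true if each call also returns all derivatives of $F$ of order at least two at the query point.*

*Proof.* (i) We first treat the unscaled operators (27), with $n=3D$. We show that for any method making at most $D-1$ calls, $U$ and the $w_{t,i}$ can be chosen so that the output has $p_T=0$. Adding dummy calls if necessary, we regard the output as the point of call number $D$.

Let $U_1,\dots,U_D$ be the columns of $U$. If the coordinate $\xi_j$ is $z_{t,i}$ with $i\ge1$, let $E_j\in\mathbb S^m$ have $E(w_{t,i})$ in block $t$ and zeros elsewhere, and put $l_j(\xi)=N(Bz_t)_i$. For the other indices $j$ put $E_j=0$ and $l_j=0$. The linear form $l_j$ involves only $\xi_{j-1}$ and $\xi_j$. With $P_t$ the projector on block $t$,

$$F(x)=\sum_t\psi_t(x)P_t+\sum_jl_j(U^\top x)E_j. \tag{30}$$

On receiving call number $k$, say $(x_k,d_k,G_k)$, we make two choices.

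- We choose a unit vector $U_k$ orthogonal to $U_1,\dots,U_{k-1}$ and to all $x_i,d_i$ with $i\le k$. These are fewer than $n$ conditions.
- If $E_k$ involves a vector $w_{t,i}$, we choose it orthogonal to the earlier vectors of block $t$ and such that $E_k\bullet G_1=\dots=E_k\bullet G_k=0$. These are at most $\kappa+D\le2D$ homogeneous linear conditions, so section 9.2 shows that this is possible.

Whatever the later choices, we then have

$$U_j^\top x_k=U_j^\top d_k=0,\qquad E_j\bullet G_k=0\qquad\text{for all }j\ge k. \tag{31}$$

(ii) We check that the answer to call $k$ is determined by $U_1,\dots,U_k$ and $E_1,\dots,E_k$. By (31), the terms with $j>k$ in the second sum of (30) contribute nothing to $F(x_k)$, $F'(x_k)d_k$, or $F'(x_k)^\star G_k$. Being linear, they contribute nothing to higher derivatives either.

As for the first sum, every term of $\chi_t$ which depends on some $\xi_j$ with $j>k$ contains a factor $\alpha(\xi_j)$, $\theta(\xi_j)$, or $\alpha(\xi_{j-1})$. By (31) these factors vanish identically near $U^\top x_k$. So near $x_k$ the functions $\psi_t$ are determined by $U_1,\dots,U_k$.

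The answer can therefore be given before the later vectors are chosen, and it agrees with the final $F$. For $k=D$, formula (31) says that $p_T=0$ at the output. By Lemma 11, $\operatorname{dist}(0,\partial f(y))>\frac12$ for every $y$ within distance 1 of the output.

(iii) It remains to scale. Put $\epsilon'=16c_3\epsilon$ and

$$T=\left\lfloor\frac{\min\{L\Delta,M^2\}}{\epsilon'^2}\right\rfloor,\qquad\kappa=\left\lfloor\min\Big\{\frac M{\epsilon'},\Big(\frac V{\epsilon'}\Big)^{2/3}\Big\}\right\rfloor,\qquad c=\frac1{4(16c_3)^3}.$$

Then $T,\kappa\ge1$, and (29) is at most $T\kappa\le D-1$. The bounds on $n=3D$ and $m\le8TD$ follow from $T\le(M/16\epsilon)^2$ and $\kappa+3\le4\kappa\le M/(4\epsilon)$.

Use realization (B) if $V=M$, and (A) otherwise. Replace $F$ by

$$\widehat F(x)=\frac{64c_3\epsilon^2}L\,F\Big(\frac{Lx}{8c_3\epsilon}\Big).$$

Calls to $\widehat F$ and to $F$ are equivalent. First derivatives are multiplied by $8\epsilon$, and $\widehat F'$ is $L$-Lipschitz.

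By (28), the gap of $\widehat F$ is at most $64c_3^2\epsilon^2T/L\le\Delta$. Its variance constant is at most $\frac{\epsilon'}2(\sqrt T+\kappa^{3/2})\le V$. In case (A) its operator norm constant is at most $\frac{\epsilon'}2(\sqrt T+\kappa)\le M$. In case (B) that constant is at most $V=M$. This proves (a).

By (ii), all subgradients of $\lambda_1\circ\widehat F$ at points within distance $8c_3\epsilon/L$ of the output have norm greater than $4\epsilon$. Together with Lemma 2, this proves (b). ∎

*Remark.* For the dimensions in Theorem 12 we have $\ell=O(\log(M/\epsilon))$. If $L\Delta\le M^2$, the bounds of Corollary 10 and Theorem 12 then differ by a factor $O(\log^{4/3}(M/\epsilon))$. For arbitrary fixed $L$, $M$, $V$, $\Delta$, both have exponent $8/3$ as $\epsilon\to0$. If no bound on $V$ is prescribed, (29) has order $\epsilon^{-3}$. So a parameter beyond $M$ is necessary for any deterministic method to improve on the exponent of [6].

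*Remark.* The proof of Theorem 12 does not apply to randomized methods. We also leave open the exact dependence on $\Delta$ when $L\Delta$ is much larger than $M^2$.
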